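# Fourteen Kernels: Strong Equivalence for All Regular Argumentation Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong equivalence of finite argumentation frameworks has mostly been characterized one semantics at a time, and the same few kernels keep reappearing. We explain why. Call a semantics *regular* if it is language independent and conflict-free, has an extension on the empty framework, and treats accepting an unattacked argument as deleting that argument and its targets. The standard semantics are regular. So is every language independent, conflict-free, SCC-recursive semantics that accepts a lone argument.

We prove that strong equivalence under any regular semantics is characterized by a context-free kernel, and that exactly fourteen kernels occur. If the semantics also ignores attacks between self-attacking arguments, its kernel is determined by its verification classes. In this case admissibility leaves only the four kernels of Oikarinen and Woltran, and SCC-recursiveness leaves only six kernels, all of them known. We also show that regular semantics induce exactly 213 notions of normal expansion equivalence. Without regularity, continuum many notions of strong equivalence arise already between stable and stage semantics.

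## Introduction

An argumentation framework (AF) in the sense of Dung (1995) is a directed graph of arguments and attacks, and a semantics selects its acceptable sets of arguments. Debates grow, so one wants to know when two AFs can replace each other whatever is added later. This is *strong equivalence*, a notion taken from logic programming (Lifschitz, Pearce, and Valverde 2001). Oikarinen and Woltran (2011) found that for Dung's semantics it is decided by comparing *kernels*, which arise by removing certain attacks next to self-loops. Later work treated naive, stage and cf2 semantics (Gaggl and Woltran 2011), normal expansions (Baumann 2012) and weak admissibility (Baumann, Brewka, and Ulbricht 2020). See Baumann (2020) for a survey and Buraglio, Dvořák, and Woltran (2026) for recent connections to logic programs.

These results are strikingly uniform. The kernels for strong equivalence are *context-free* (Baumann 2014): whether an attack matters depends only on its two endpoints. Moreover, very different semantics share a kernel.

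Baumann, Linsbichler, and Woltran (2016) began the search for a general explanation. They introduced *verification classes*, which measure the information a semantics uses. They then proved that a semantics inherits a known kernel if it has the appropriate class and lies between two suitable known semantics. Their *stagle* semantics shows that lying between is not enough. In another direction, Baumann and Strass (2016) gave an abstract characterizing logic for strong equivalence of finite knowledge bases in any formalism. It does not tell us whether a context-free kernel exists.

We ask for which semantics such a kernel must exist, and which kernels are possible. Our answer rests on three observations.

1. Under the usual semantics, a fresh unattacked argument can switch off any part of an AF. Gadgets of this kind already appear in the proofs of Oikarinen and Woltran. We turn their effect into a principle.
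2. The principle forces strong equivalence to be decided on pairs of arguments, because any larger context can be switched off.
3. On a pair, redundancy of an attack is a monotone Boolean function of three variables. This leaves finitely many candidates, and each can be either excluded or realized.

The main result is that regular semantics have exactly fourteen kernels (Theorem 4). No comparison with a known semantics is assumed. We determine which kernels are compatible with rationality, admissibility, weak directionality and SCC-recursiveness (Theorem 5). We also classify normal expansion equivalence for regular semantics (Theorem 3), and give general conditions under which it coincides with strong equivalence (Theorem 6).

The last part of the paper returns to verifiability and intermediate semantics. For rational regular semantics the verification classes determine the kernel (Theorem 7), and we identify the kernel of stagle semantics. Finally, we show that regularity cannot be dropped, although a classification on almost all AFs survives for every language independent semantics (Theorem 8).

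## Preliminaries

An AF is a pair $F=(A(F),R(F))$, where $A(F)$ is a finite subset of a fixed infinite universe and $R(F)\subseteq A(F)\times A(F)$. The set of self-attacking arguments is $L(F)$. Union and inclusion of AFs are componentwise. We write $F|_B$ for the restriction to $B$, $F-X$ for $F|_{A(F)\setminus X}$, and $F+(a,b)$ for the result of adding an attack between arguments of $F$.

The *range* $S^+_F$ consists of $S$ and the arguments it attacks. The *anti-range* $S^-_F$ consists of $S$ and its attackers. The *reduct* is $F^S=F-S^+_F$. A set is *conflict-free* ($\mathit{cf}$) if it attacks none of its members. It *defends* $a$ if it attacks every attacker of $a$.

### Semantics

A semantics $\sigma$ assigns to each AF $F$ a set $\sigma(F)\subseteq 2^{A(F)}$ of *extensions*. We write $\sigma\subseteq\tau$ if $\sigma(F)\subseteq\tau(F)$ for all $F$.

**Definition 1.** A conflict-free set $S$ of $F$ is

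- *admissible* ($\mathit{ad}$) if it defends its members, and *complete* ($\mathit{co}$) if it defends exactly its members;
- *strongly admissible* ($\mathit{sad}$) if it can be ordered so that each member is defended by its predecessors;
- *grounded* ($\mathit{gr}$) if it is the least complete set, and *stable* ($\mathit{stb}$) if $S^+_F=A(F)$;
- *naive* ($\mathit{na}$) or *preferred* ($\mathit{pr}$) if it is a maximal conflict-free or a maximal admissible set, respectively;
- *stage* ($\mathit{stg}$) if its range is maximal among conflict-free sets, and *semi-stable* ($\mathit{ss}$) if it is admissible with maximal range among admissible sets;
- *ideal* ($\mathit{id}$) or *eager* ($\mathit{eg}$) if it is the greatest admissible set contained in all preferred or all semi-stable sets, respectively;
- *stagle* ($\mathit{sta}$) if it is stage and $S^+_F\cup S^-_F=A(F)$;
- *weakly admissible* ($\mathit{ad}^w$) if no attacker of $S$ belongs to a weakly admissible set of $F^S$;
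- *undisputed* ($\mathit{ud}$; Thimm 2023) if $\mathit{ad}(F^S)=\{\emptyset\}$.

We use principles in the style of Baroni and Giacomin (2007). Rationality is due to Baumann, Linsbichler, and Woltran (2016).

**Definition 2.** A semantics $\sigma$ is

- *language independent* if it commutes with renaming arguments;
- *conflict-free* if $\sigma\subseteq\mathit{cf}$, and *admissible* if $\sigma\subseteq\mathit{ad}$;
- *rational* if deleting all attacks between distinct self-attacking arguments never changes the extensions;
- *weakly directional* if $S\in\sigma(F)$ implies $S\cap B\in\sigma(F|_B)$ whenever $B\subseteq A(F)$ is not attacked from outside $B$.

The next definition concerns strongly connected components (SCCs). Given $F$ and sets $S,C,T\subseteq A(F)$, put
$$T^\circ=\{a\in T\mid S\setminus T\text{ does not attack }a\},$$
$$C_T=\{a\in C\cap T^\circ\mid S\text{ attacks every attacker of }a\text{ outside }T\}.$$

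**Definition 3** (Baroni, Giacomin, and Guida 2005)**.** A semantics $\sigma$ is *SCC-recursive* if there are sets $\mathit{GF}(F,C)\subseteq2^{A(F)}$, for all $F$ and $C\subseteq A(F)$, such that $\sigma(F)=\mathit{GF}(F,A(F))$ and, for all $S\subseteq A(F)$,
$$S\in\mathit{GF}(F,C)\iff S\cap K\in\mathit{GF}(F|_{K^\circ},C_K)\text{ for every SCC }K\text{ of }F.\tag{1}$$

For a strongly connected AF, (1) is a tautology, and the values of $\mathit{GF}$ on such AFs form the *base function*. The empty AF has no SCC, so it has the extension $\emptyset$. Baroni, Giacomin, and Guida show that $\mathit{ad}$, $\mathit{co}$, $\mathit{gr}$, $\mathit{pr}$ and $\mathit{stb}$ are SCC-recursive. They define cf2 by the base function $\mathit{na}$.

### Equivalence and Kernels

An AF $H$ is *normal* for $F$ if $(F\cup H)|_{A(F)}=F$.

**Definition 4.** Two AFs are *strongly equivalent*, written $F\equiv^\sigma_E G$, if $\sigma(F\cup H)=\sigma(G\cup H)$ for all $H$. They are *normal expansion equivalent*, written $F\equiv^\sigma_N G$, if this holds for all $H$ that are normal for both.

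The *signature* of an ordered pair $(a,b)$ of distinct arguments is the triple $(s,t,r)\in\{0,1\}^3$ that records whether $(a,a)$, $(b,b)$ and $(b,a)$ are attacks. The letters stand for a loop at the source, a loop at the target, and the reverse attack. We write conjunction as juxtaposition and order Boolean functions pointwise.

**Theorem 1** (Oikarinen and Woltran 2011)**.** *For $\sigma=\mathit{stb},\mathit{ad},\mathit{gr},\mathit{co}$, we have $F\equiv^\sigma_E G$ iff $F$ and $G$ become equal after deleting all attacks between distinct arguments whose signature satisfies, respectively,*
$$s,\qquad st\vee sr,\qquad st\vee tr,\qquad st.$$

## Regular Semantics

For $X\subseteq A(F)$ and $z\notin A(F)$, let $F[z\to X]$ arise from $F$ by adding an unattacked argument $z$ that attacks exactly $X$.

**Definition 5.** A semantics $\sigma$ is *regular* if

- **(R1)** it is language independent and conflict-free;
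- **(R2)** $\emptyset$ is an extension of the empty AF;
- **(R3)** for all $F$, all $S,X\subseteq A(F)$ and all $z\notin A(F)$,
$$S\cup\{z\}\in\sigma(F[z\to X])\iff S\in\sigma(F-X).$$

Condition (R3) says nothing about extensions that omit $z$. It is the simplest instance of splitting (Baumann 2011), and of modularization (Baumann, Brewka, and Ulbricht 2020) together with its converse. A related principle is the irrelevance of necessarily rejected arguments (Cramer and van der Torre 2019).

**Proposition 1.** *The semantics $\mathit{cf}$ and all semantics of Definition 1 are regular.*

*Proof.* Only (R3) needs an argument. Let $G=F[z\to X]$ and $F'=F-X$. The set $S\cup\{z\}$ is conflict-free in $G$ iff $S\in\mathit{cf}(F')$. In that case:

- its range in $G$ is $\{z\}\cup X\cup S^+_{F'}$, so that $G^{S\cup\{z\}}=(F')^S$;
- its attackers outside $X$ are the attackers of $S$ in $F'$;
- it defends exactly $z$ and the arguments that $S$ defends in $F'$.

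This settles $\mathit{cf}$, $\mathit{ad}$, $\mathit{co}$, $\mathit{stb}$, $\mathit{ad}^w$ and $\mathit{ud}$. It also settles $\mathit{sad}$, where $z$ can be placed first.

A set contains $z$ if it includes $S\cup\{z\}$, or if its range includes the range of $S\cup\{z\}$. Hence maximality transfers in both directions, which settles $\mathit{na}$, $\mathit{pr}$, $\mathit{stg}$, $\mathit{ss}$ and then $\mathit{sta}$. Finally, all complete, preferred and semi-stable sets of $G$ contain $z$. This settles $\mathit{gr}$, $\mathit{id}$ and $\mathit{eg}$. ∎

To cover arbitrary base functions, we extend (1) from SCCs to unions of SCCs. Related decompositions are studied by Baroni et al. (2014).

**Lemma 1.** *Let $\mathit{GF}$ satisfy (1). Fix $F$, $C\subseteq A(F)$ and $S\in\mathit{cf}(F)$, and call $T\subseteq A(F)$ good if $S\cap T\in\mathit{GF}(F|_{T^\circ},C_T)$. Suppose $T$ is partitioned into possibly empty blocks, each a union of SCCs of $F|_T$. Then $T$ is good iff all blocks are good.*

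*Proof.* First suppose $B^\circ\subseteq B'\subseteq B$. Conflict-freeness gives $S\cap B\subseteq B^\circ$, so $S\cap B'=S\cap B$ and $(B')^\circ=B^\circ$. All arguments in $B\setminus B'$ are attacked by $S$, so $C_{B'}=C_B$. Thus $B'$ is good iff $B$ is good.

We now use induction on $|T|$. If $T\neq T^\circ$, replace $T$ by $T^\circ$ and each block $B$ by $B\cap T^\circ$. The new blocks are unions of SCCs of $F|_{T^\circ}$. Since $B^\circ\subseteq B\cap T^\circ$, the replacement does not affect goodness, and the induction hypothesis applies.

If $T=T^\circ$, then $S\setminus T$ attacks nothing in $T$. For an SCC $K$ of $F|_T$, the sets $K^\circ$ and $C_K$ are therefore the same whether computed from $(F,S,C)$ or from $(F|_T,S\cap T,C_T)$. By (1), $T$ is good iff all SCCs of $F|_T$ are good. The claim is trivial if a block equals $T$. Otherwise, by induction, each block is good iff its SCCs are good, and the claim follows. ∎

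**Proposition 2.** *Let $\sigma$ be language independent, conflict-free and SCC-recursive, with $\{z\}\in\sigma((\{z\},\emptyset))$. Then $\sigma$ is regular and weakly directional.*

*Proof.* Conditions (R1) and (R2) are immediate. If $S\cup\{z\}$ is not conflict-free in $F[z\to X]$, both sides of (R3) fail. Otherwise apply Lemma 1 to this set, taking all arguments for $C$ and $T$, and the blocks $\{z\}$ and $A(F)$. The first block is good by assumption. For the second, $A(F)^\circ=C_{A(F)}=A(F)\setminus X$, so it is good iff $S\in\sigma(F-X)$.

For weak directionality take $C=T=A(F)$ and the blocks $B$ and $A(F)\setminus B$. If $B$ is not attacked from outside, it is a union of SCCs and $B^\circ=C_B=B$. ∎

## Locality

We first show that, under a regular semantics, both notions of equivalence are decided on pairs of arguments.

**Theorem 2.** *Let $\sigma$ be regular and $*\in\{E,N\}$. Then $F\equiv^\sigma_*G$ iff $A(F)=A(G)$, $L(F)=L(G)$, and $F|_{\{a,b\}}\equiv^\sigma_*G|_{\{a,b\}}$ for all distinct $a,b\in A(F)$.*

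*Proof.* By (R2) and repeated use of (R3) with $X=\emptyset$,
$$B\in\sigma((B,\emptyset))\quad\text{for every finite set }B.\tag{2}$$

($\Rightarrow$) Let $A=A(F)\cup A(G)$, let $a\in A$, and let $z$ be fresh. The AF $H=(A,\emptyset)[z\to A\setminus\{a\}]$ is normal for $F$ and $G$. By (R3), (2) and conflict-freeness, $\{a,z\}\in\sigma(F\cup H)$ iff $a\notin L(F)$. The same holds for $G$, so $L(F)=L(G)$.

If $a\in A(F)\setminus A(G)$, then $a\notin L(F)$. Expanding by $H-\{a\}$ makes $\{a,z\}$ an extension on the side of $F$, while $a$ does not occur on the side of $G$. By symmetry, $A(F)=A(G)=A$.

Now let $B\subseteq A$ and $X=A\setminus B$. Let $H$ be any AF, normal for $F|_B$ and $G|_B$ if $*=N$. By language independence we may assume that $H$ contains no argument of $X$. With $z$ fresh, put $H'=H\cup(X,\emptyset)[z\to X]$. If $*=N$, then $H'$ is normal for $F$ and $G$. We have
$$F\cup H'=(F\cup H)[z\to X],\qquad (F\cup H)-X=F|_B\cup H,$$
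and likewise for $G$. Since $\sigma(F\cup H')=\sigma(G\cup H')$, (R3) gives $\sigma(F|_B\cup H)=\sigma(G|_B\cup H)$.

($\Leftarrow$) For AFs with the same argument set $A$, the definition of $\equiv^\sigma_N$ may be restricted to those $H$ that have no attack inside $A$. So both relations are transitive on such AFs. Changing one pair at a time, we may assume that $F$ and $G$ differ only in the attacks between two arguments $a$ and $b$.

Let $F_0$ be $F$ without the attacks inside $\{a,b\}$. Then
$$F\cup H=F|_{\{a,b\}}\cup(F_0\cup H),\qquad G\cup H=G|_{\{a,b\}}\cup(F_0\cup H).$$
If $H$ has no attack inside $A$, then $F_0\cup H$ is normal for both restrictions. The claim follows for both values of $*$. ∎

The *pattern* of a pair $(a,b)$ of distinct arguments is $\circ$, $\rightarrow$, $\leftarrow$ or $\leftrightarrow$, according as neither attack, only $(a,b)$, only $(b,a)$, or both are present. If exactly one of the two arguments is self-attacking, we list it second when speaking of patterns.

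**Definition 6.** A *profile* is a triple $\theta=(\theta_0,\theta_1,\theta_2)$ of partitions of the four patterns, where $\theta_0$ and $\theta_2$ are invariant under exchanging $\rightarrow$ and $\leftarrow$.

We write $F\approx_\theta G$ if $A(F)=A(G)$, $L(F)=L(G)$, and every pair with $i$ self-attacking members has its patterns in $F$ and $G$ in the same block of $\theta_i$.

A profile is *degenerate* if $\circ$ and $\rightarrow$ share a block of $\theta_1$. It is *proper* if

- **(P1)** $\{\circ\}$ is a block of $\theta_0$, and
- **(P2)** if it is degenerate, then $\theta_1$ and $\theta_2$ have one block each.

**Theorem 3.** *For every regular $\sigma$, each of $\equiv^\sigma_E$ and $\equiv^\sigma_N$ is the relation of a proper profile. Conversely, for every proper profile $\theta$ there is a regular $\sigma$ with ${\equiv^\sigma_N}={\approx_\theta}$. Regular semantics thus induce exactly 213 normal expansion equivalences.*

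*Proof.* By Theorem 2 and language independence, each of the two relations is given by a profile. Condition (P1) follows from (2) and conflict-freeness. If the profile is degenerate, then $F[z\to\emptyset]$ and $F[z\to L(F)]$ are equivalent. By (R3), $\sigma(F)=\sigma(F-L(F))$ for all $F$. Hence the pattern of a pair with a self-attacking member never matters, which is (P2).

*Construction.* Let $\theta$ be proper. Call two distinct arguments *linked* if their pattern is not in the block of $\circ$ in the relevant partition. For $S\in\mathit{cf}(F)$, obtain $\rho(F,S)$ from $F$ by deleting $S$ and all arguments linked to a member of $S$. If $\theta$ is degenerate, also delete $L(F)$.

Let $P_1,\dots,P_{16}$ be the AFs on a fixed set $\{a,b\}$. Let $H_i$ consist of $a$ and $i+1$ fresh arguments, each attacking only $a$. Call an AF *forbidden* if it is isomorphic to an AF that is $\approx_\theta$-equivalent to some $P_i\cup H_i$. Define
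$$\sigma(F)=\{S\in\mathit{cf}(F)\mid\rho(F,S)\text{ is not forbidden}\}.$$

Conditions (R1) and (R2) are clear. In $F[z\to X]$, the argument $z$ is linked exactly to $X$ if $\theta$ is not degenerate, and exactly to $X\setminus L(F)$ otherwise. In both cases
$$\rho(F[z\to X],S\cup\{z\})=\rho(F-X,S)$$
for $S\in\mathit{cf}(F-X)$. This gives (R3).

If $F\approx_\theta G$, then $\mathit{cf}(F)=\mathit{cf}(G)$ by (P1), and $\rho(F,S)\approx_\theta\rho(G,S)$ for each conflict-free $S$. So $\sigma(F)=\sigma(G)$. Common normal expansions preserve $\approx_\theta$, hence $F\equiv^\sigma_NG$.

For the reverse implication, by Theorem 2 it suffices to separate two AFs $P_i\not\approx_\theta Q$ on $\{a,b\}$ with the same self-loops. If $\theta$ is degenerate, they have no self-loops by (P2). So in either case $\rho(\cdot,\emptyset)$ leaves $P_i\cup H_i$ and $Q\cup H_i$ unchanged, and $\emptyset\notin\sigma(P_i\cup H_i)$.

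Suppose that $Q\cup H_i$ were forbidden too. By counting arguments, it is isomorphic to an AF equivalent to $P_i\cup H_i$. In both AFs, $a$ is the only argument linked to more than one other, so the isomorphism fixes $a$. For each $v\neq a$, record the $\approx_\theta$-class of the restriction to $\{a,v\}$, with $v$ renamed to $b$. The two resulting multisets are equal. Cancelling the contributions of $H_i$ gives $Q\approx_\theta P_i$, a contradiction. Hence $\emptyset\in\sigma(Q\cup H_i)$, as required.

*Counting.* Distinct profiles give distinct relations. There are three choices for $\theta_0$: merge nothing, merge $\rightarrow$ with $\leftarrow$, or merge both with $\leftrightarrow$. Of the 15 partitions $\theta_1$, ten separate $\circ$ from $\rightarrow$. There are seven choices for $\theta_2$: five in which $\rightarrow$ and $\leftarrow$ share a block, and two in which both are singletons. Including the degenerate case, we get $3\,(10\cdot7+1)=213$ proper profiles. ∎

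## Classification of Kernels

Strong equivalence survives the addition of arbitrary attacks, which restricts the profiles much further. It is convenient to use kernels that add attacks, as the naive kernel of Baumann, Linsbichler, and Woltran (2016) does.

**Definition 7.** For a monotone Boolean function $\varphi(s,t,r)$, the AF $k_\varphi(F)$ arises from $F$ by adding all attacks $(a,b)$ with $a\neq b$ whose signature in $F$ satisfies $\varphi$. We call $\varphi$ *closed* if, for all $s$ and $t$,
$$\varphi(t,s,0)=\varphi(s,t,1)=1\quad\text{implies}\quad\varphi(s,t,0)=1.$$

For the four functions in Theorem 1, inspection of a pair shows that adding the attacks identifies the same AFs as deleting them. We do not distinguish kernels that identify the same AFs.

**Lemma 2.** *There are sixteen closed functions: $1$, $t$, and the fourteen in Table 1. For closed $\varphi$, the map $k_\varphi$ is a closure operator that commutes with restriction, and $k_\varphi(F)=k_\varphi(G)$ implies $k_\varphi(F\cup H)=k_\varphi(G\cup H)$. Distinct closed functions give distinct equivalence relations.*

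*Proof.* There are twenty monotone functions of three variables. Closedness is vacuous for $s=t$. Its other two cases say that $s\vee tr\le\varphi$ implies $t\le\varphi$, and that $t\vee sr\le\varphi$ implies $s\le\varphi$. This excludes exactly $s\vee tr$, $s\vee r$, $t\vee sr$ and $t\vee r$.

The map $k_\varphi$ is extensive and monotone, and it commutes with restriction. A second application could add $(a,b)$ only if the first had added $(b,a)$ but not $(a,b)$. Closedness rules this out, so $k_\varphi$ is idempotent. It follows that $k_\varphi(F\cup H)=k_\varphi(k_\varphi(F)\cup H)$.

Finally, a missing attack $(a,b)$ satisfies $\varphi$ iff $k_\varphi(F)=k_\varphi(F+(a,b))$. So the relation determines $\varphi$. ∎

| $\varphi$ | previously known for | rational | admissible | weakly directional |
|---|---|:-:|:-:|:-:|
| $st$ | $\mathit{co}$ | ✓ | ✓ | ✓ |
| $st\vee sr$ | $\mathit{ad},\mathit{pr},\mathit{ss},\mathit{id},\mathit{eg}$ | ✓ | ✓ | ✓ |
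| $st\vee tr$ | $\mathit{gr},\mathit{sad}$ | ✓ | ✓ | ✓ |
| $s$ | $\mathit{stb},\mathit{stg}$ | ✓ | ✓ | ✓ |
| $s\vee t$ | $\mathit{ad}^w$ | ✓ | – | ✓ |
| $s\vee t\vee r$ | $\mathit{na}$ | ✓ | – | ✓ |
| $st\vee sr\vee tr$ | | ✓ | – | – |
| $st\vee r$ | | ✓ | – | – |
| $0$ | cf2 | – | ✓ | ✓ |
| $str$ | | – | ✓ | ✓ |
| $sr$ | | – | ✓ | ✓ |
| $tr$ | | – | ✓ | ✓ |
| $sr\vee tr$ | | – | – | – |
| $r$ | | – | – | – |

*Table 1: The fourteen kernels. A tick means that a regular semantics with this kernel can have the property, and a dash that it cannot (Theorem 5).*

Every language independent semantics has a candidate for its kernel.

**Definition 8.** An attack $(a,b)$ between distinct arguments of $F$ is *redundant* for $F$ if $F\equiv^\sigma_EF+(a,b)$. Put $\varphi_\sigma(s,t,r)=1$ iff some AF has a missing, redundant attack with signature $(s,t,r)$. We call such an AF a *witness*.

**Lemma 3.** *Let $\sigma$ be language independent. Then $\varphi_\sigma$ is monotone and closed. If $F\equiv^\sigma_EG$, $A(F)=A(G)$ and $L(F)=L(G)$, then $k_{\varphi_\sigma}(F)=k_{\varphi_\sigma}(G)$.*

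*Proof.* Strong equivalence is preserved by unions, which has two consequences.

(a) An attack redundant for $F$ is redundant for every $F'\supseteq F$.

(b) If $F\equiv^\sigma_EG$, then every attack $(a,b)$ of $G$ between distinct arguments of $F$ is redundant for $F$. Indeed, $F+(a,b)\equiv^\sigma_EG+(a,b)=G\equiv^\sigma_EF$.

Monotonicity follows from (a) by adding self-loops or the reverse attack to a witness.

For closedness, rename witnesses so that $W_1$ witnesses $(t,s,0)$ with the attack $(b,a)$, and $W_2$ witnesses $(s,t,1)$ with the attack $(a,b)$. Let $W$ be $W_1\cup W_2$ without $(b,a)$. Then $W\supseteq W_1$ and $W+(b,a)\supseteq W_2$, so (a) gives
$$W\equiv^\sigma_EW+(b,a)\equiv^\sigma_EW+(b,a)+(a,b).$$
By (b), $W$ witnesses $(s,t,0)$.

For the last claim, (b) gives $G\subseteq k_{\varphi_\sigma}(F)$ and $F\subseteq k_{\varphi_\sigma}(G)$. Now use that $k_{\varphi_\sigma}$ is a closure operator. ∎

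We can now prove the main theorem.

**Theorem 4.** *For every regular semantics $\sigma$, the function $\varphi_\sigma$ is one of the fourteen in Table 1, and for all AFs $F$ and $G$,*
$$F\equiv^\sigma_EG\iff k_{\varphi_\sigma}(F)=k_{\varphi_\sigma}(G).$$
*Each of the fourteen functions arises from a regular semantics.*

*Proof.* The direction $\Rightarrow$ follows from Theorem 2 and Lemma 3.

By Theorem 2, restricting a witness to the endpoints of its redundant attack yields a witness again. A copy of this two-argument witness occurs at every pair with the same signature. So every attack that $k_{\varphi_\sigma}$ adds to $F$ is redundant for $F$. Adding these attacks one at a time gives $F\equiv^\sigma_Ek_{\varphi_\sigma}(F)$, which proves $\Leftarrow$.

Equality of $k_\varphi$-kernels is the relation of a profile. This profile satisfies (P1) iff $\varphi\neq1$, and it is degenerate iff $t\le\varphi$. The closed functions above $t$ are $t$, $s\vee t$, $s\vee t\vee r$ and $1$, and among them only $t$ violates (P2). So the profile is proper exactly for the functions in Table 1. By Theorem 3, $\varphi_\sigma$ is one of them.

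Conversely, let $\varphi$ be in the table. Theorem 3 provides a regular $\sigma$ for which $\equiv^\sigma_N$ is equality of $k_\varphi$-kernels. By Lemma 2 this relation is preserved by all unions, so it equals $\equiv^\sigma_E$. Hence $\varphi_\sigma=\varphi$. ∎

In particular, strong equivalence under any fixed regular semantics is decidable in quadratic time, however hard its extensions are to compute. The next corollary locates the kernel by comparing extensions alone.

**Corollary 1.** *Let $\sigma$ be regular and $\psi$ closed. Then $\psi\le\varphi_\sigma$ iff $\sigma(F)=\sigma(k_\psi(F))$ for all $F$.*

*Proof.* If $\psi\le\varphi_\sigma$, then $F$ and $k_\psi(F)$ have the same $k_{\varphi_\sigma}$-kernel. Conversely, if $\sigma$ is invariant under $k_\psi$, then equal $k_\psi$-kernels imply strong equivalence by Lemma 2. So every attack added by $k_\psi$ is redundant. ∎

To decide which kernels occur for well-behaved semantics, we need a supply of SCC-recursive examples.

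**Lemma 4.** *Let $\tau$ be regular and SCC-recursive, and let $\mathcal D$ be an isomorphism-closed class of nonempty strongly connected AFs. Then*
$$\tau_{\mathcal D}(F)=\{S\in\tau(F)\mid\text{no restriction of }F^S\text{ belongs to }\mathcal D\}$$
*is regular, SCC-recursive and weakly directional.*

*Proof.* Regularity follows because the reducts on the two sides of (R3) coincide.

Impose the same condition on the members of $\mathit{GF}(F,C)$. If $S\in\mathit{GF}(F,C)$ and $K$ is an SCC of $F$, then the reduct of $F|_{K^\circ}$ by $S\cap K$ is $F|_{K\setminus S^+_F}$. A strongly connected restriction of $F^S$ lies within one SCC of $F$. So the condition holds for $F$ iff it holds in every component, and (1) is preserved. Weak directionality follows from (2) and Proposition 2. ∎

**Theorem 5.** *Let $\sigma$ be regular.*

1. *$\sigma$ is rational iff $st\le\varphi_\sigma$.*
2. *If $\sigma$ is admissible, then $sr\vee tr\not\le\varphi_\sigma$.*
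3. *If $\sigma$ is weakly directional and $sr\vee tr\le\varphi_\sigma$, then $s\vee t\le\varphi_\sigma$.*

*These are the only restrictions: each row of Table 1 is realized by a regular semantics with all its ticked properties. In the ten rows that allow weak directionality, the semantics can be chosen SCC-recursive.*

*Proof.* Item 1 follows from Corollary 1 with $\psi=st$.

For items 2 and 3, suppose $sr\vee tr\le\varphi_\sigma$. Then the patterns $\rightarrow$, $\leftarrow$ and $\leftrightarrow$ are interchangeable on any pair with a self-attacking member.

Let $a$ attack a self-attacking argument $b$. By (R2) and (R3), $\{a\}$ is an extension of this two-argument AF. It remains one after the attack is reversed, when it is no longer admissible. This proves item 2.

Now let $\sigma$ be weakly directional. In any AF $F$, redirect all attacks between $L(F)$ and the other arguments so that they point into $L(F)$. The extensions do not change, and $A(F)\setminus L(F)$ is no longer attacked from outside. Thus $\sigma(F)\subseteq\sigma(F-L(F))$.

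Conversely, let $S\in\sigma(F-L(F))$. By (R3), $S\cup\{z\}$ is an extension of $F[z\to L(F)]$. It remains one after all attacks of $z$ are reversed. Now $A(F)$ is not attacked from outside, so $S\in\sigma(F)$. Therefore $\sigma(F)=\sigma(F-L(F))$ for all $F$, and Corollary 1 gives item 3.

*Realization.* The four rows that exclude weak directionality are realized by Theorem 4 and item 1. The first four rows are realized by $\mathit{co}$, $\mathit{ad}$, $\mathit{gr}$ and $\mathit{stb}$, by Theorem 1 and Proposition 2.

The semantics $\mathit{cf}$ is SCC-recursive with $\mathit{GF}(F,C)=\mathit{cf}(F)$. It is invariant under the kernel of $s\vee t\vee r$, the largest function in the table, so it realizes this row.

For $s\vee t$, take $\mathit{cf}_{\mathcal D}$, where $\mathcal D$ consists of the two-cycles without self-loops. This semantics is invariant under $k_{s\vee t}$. It has the extension $\emptyset$ on $a\rightarrow b$ but not on $a\leftrightarrow b$, so its function is not $s\vee t\vee r$.

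It remains to treat $\varphi\in\{0,str,sr,tr\}$. Let $P$ consist of the cycle
$$u\to c\to v\to d\to u$$
together with the attacks $(c,c)$, $(d,d)$ and $(c,d)$. Let $\mathcal D$ consist of all $Q$ for which $k_\varphi(Q)$ is isomorphic to $k_\varphi(P)$.

In $k_\varphi(P)$, no attack of the displayed cycle has a signature satisfying $\varphi$. For $0$ and $str$ this is clear. For $sr$, the reverses of $(c,v)$ and $(d,u)$ are absent. For $tr$, the reverses of $(u,c)$ and $(v,d)$ are absent. So every AF with the same kernel as $P$ already contains the cycle, and the members of $\mathcal D$ are strongly connected.

Let $\tau=\mathit{gr}$ if $\varphi=tr$, and $\tau=\mathit{ad}$ otherwise. Put $\sigma=\tau_{\mathcal D}$. This semantics is admissible, and Lemma 4 applies.

By Theorem 1, $\tau(F)=\tau(k_\varphi(F))$. A member $S$ of this set is admissible in both AFs, so its range consists of $S$ and all arguments adjacent to $S$. Since $\varphi\le r$, the kernel does not change adjacency. Hence $k_\varphi(F)^S=k_\varphi(F^S)$. Membership in $\mathcal D$ is invariant under $k_\varphi$, so $\sigma$ is too, and $\varphi\le\varphi_\sigma$.

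For an AF $Q$ on $\{u,c,v,d\}$ that contains the cycle, $\emptyset\in\sigma(Q)$ iff $Q\notin\mathcal D$. Deleting $(c,d)$ from $P$ lowers the number of attacks in the kernel, and so changes the extensions. Thus $\sigma$ is not rational, and items 1 and 2 give $\varphi_\sigma\in\{0,str,sr,tr\}$.

Finally, suppose $\mu\in\{str,sr,tr\}$ and $\mu\not\le\varphi$. Add to $P$ the attack $(d,c)$, $(c,u)$ or $(v,c)$, respectively. Its signature satisfies $\mu$ but not $\varphi$. So it raises the number of attacks in the $k_\varphi$-kernel and changes the extensions, which shows $\mu\not\le\varphi_\sigma$. We conclude that $\varphi_\sigma=\varphi$. ∎

For two large families, the kernels in the literature are therefore all there are.

**Corollary 2.** *Let $\sigma$ be regular and rational. If $\sigma$ is admissible, it has the stable, admissible, grounded or complete kernel. If $\sigma$ is weakly directional, in particular if it is SCC-recursive, it has one of these four kernels, the naive kernel, or the kernel of weak admissibility.*

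Baumann (2012) showed that normal expansion equivalence equals strong equivalence for Dung's semantics. Regularity alone cannot explain this, since only 14 of the 213 proper profiles come from the kernels above. The following assumptions suffice.

**Theorem 6.** *Let $\sigma$ be regular and rational, with $\emptyset\neq\sigma(F)\subseteq\mathit{co}(F)$ for all $F$. Then ${\equiv^\sigma_N}={\equiv^\sigma_E}$, and $\sigma$ has the complete, admissible or grounded kernel.*

*Proof.* Let $\theta$ be the profile of $\equiv^\sigma_N$. By rationality, $\theta_2$ has one block. AFs without a common complete extension have different $\sigma$-extensions. So $\theta_0$ separates $\rightarrow$ from $\leftarrow$, and therefore merges nothing.

Consider a pair $(a,b)$ in which only $b$ is self-attacking. Under $\circ$ and $\rightarrow$ the only complete extension is $\{a\}$, while under $\leftarrow$ it is $\emptyset$. So $\theta_1$ separates $\leftarrow$ from $\circ$ and from $\rightarrow$. By (P2) it also separates $\circ$ from $\rightarrow$.

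Add a fresh argument $d$ attacked by $b$. Under $\circ$ the only complete extension is $\{a\}$. Under $\leftrightarrow$ the complete extensions are $\emptyset$ and $\{a,d\}$. So these two patterns are separated as well.

Thus $\theta_1$ merges nothing, or only $\rightarrow$ with $\leftrightarrow$, or only $\leftarrow$ with $\leftrightarrow$. The resulting profiles are those of $st$, $st\vee sr$ and $st\vee tr$. Their relations are preserved by all unions, so $\equiv^\sigma_N$ equals $\equiv^\sigma_E$. ∎

## Verifiability

We need six of the verification classes of Baumann, Linsbichler, and Woltran (2016). For each label $x$ below, $\widetilde F^x$ lists every conflict-free set $S$ of $F$ with the indicated data. A semantics is *$x$-verifiable* if $\sigma(F)$ is a function of $\widetilde F^x$ and $A(F)$. We associate a closed function $\psi_x$ with each class.

| $x$ | data stored with $S$ | $\psi_x$ |
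|---|---|---|
| $+$ | $S^+$ | $s$ |
| $-$ | $S^-$ | $t$ |
| $\cup$ | $S^+\cup S^-$ | $st\vee r$ |
| $+\mp$ | $S^+$ and $S^-\setminus S^+$ | $st\vee sr$ |
| $-\pm$ | $S^-$ and $S^+\setminus S^-$ | $st\vee tr$ |
| $+-$ | $S^+$ and $S^-$ | $st$ |

Those authors showed, for several classes, that verifiability makes equality of the corresponding kernels sufficient for strong equivalence. For necessity they assumed that the semantics lies between known ones. Under regularity no such comparison is needed.

**Theorem 7.** *A regular semantics $\sigma$ is $x$-verifiable, for one of these six labels, iff $\psi_x\le\varphi_\sigma$. If $\sigma$ is also rational, then*
$$\varphi_\sigma=\bigvee\{\psi_x\mid\sigma\text{ is }x\text{-verifiable}\}.$$

*Proof.* Fix the set of arguments. The sets $S^+$, $S^-$ and $S^+\cup S^-$ are unions of their values on singletons. The conflict-free singletons determine $L(F)$, and their data determine the other conflict-free sets. So for $x=+$, $-$ and $\cup$, the class $\widetilde F^x$ carries exactly $L(F)$ together with, respectively,

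- the attacks whose source is not self-attacking;
- the attacks whose target is not self-attacking;
- the undirected adjacency of pairs that are not both self-attacking.

The classes $+\mp$, $-\pm$ and $+-$ combine $+$ with $\cup$, $-$ with $\cup$, and $+$ with $-$. In all six cases this is exactly the information in $k_{\psi_x}(F)$. Corollary 1 gives the first claim.

Each of the eight rational functions in Table 1 is a disjunction of functions $\psi_x$. This gives the second claim. ∎

**Example 1.** Baumann, Linsbichler, and Woltran (2016) showed that stagle semantics lacks the stable kernel. We can now identify its kernel. Stagle semantics is regular, and it is $+\mp$-verifiable by definition, so $st\vee sr\le\varphi_{\mathit{sta}}$. Every strictly larger function in Table 1 lies above $s$ or above $tr$.

The AF $(\{a,b\},\{(b,b)\})$ has no stagle extension, but it gains the extension $\{a\}$ when $(b,a)$ is added. This excludes $s$.

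Next let $u$ and $v$ attack each other, and let a self-attacking argument $c$ attack both. The stagle extensions are $\{u\}$ and $\{v\}$. After adding $(u,c)$, only $\{u\}$ remains. This excludes $tr$.

So stagle semantics has the admissible kernel, although its extensions need not be admissible.

## Intermediate and Irregular Semantics

Stable and stage semantics are rational and share the kernel $k_s$ (Gaggl and Woltran 2011). Nevertheless, without regularity the semantics between them admit no finite classification.

**Proposition 3.** *The rational, language independent semantics $\sigma$ with $\mathit{stb}\subseteq\sigma\subseteq\mathit{stg}$ induce continuum many strong equivalence relations, some of them undecidable.*

*Proof.* Let $M\subseteq\{3,4,\dots\}$ be nonempty. Let $\mathcal C_M$ contain those $F$ for which, in $k_{st}(F)$, some self-attacking argument attacks an argument on a simple directed cycle whose length is in $M$. This class is closed under expansions. Put $\sigma_M(F)=\mathit{stg}(F)$ if $F\in\mathcal C_M$, and $\sigma_M(F)=\mathit{stb}(F)$ otherwise. This semantics is rational and language independent, and it lies between $\mathit{stb}$ and $\mathit{stg}$.

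For $n\ge3$, let $D_n$ consist of a cycle $u_1\to\dots\to u_n\to u_1$ and an argument $c$ attacking itself and $u_1$. Let $D_n'=D_n+(c,u_2)$. We claim that $D_n\equiv^{\sigma_M}_ED_n'$ iff $n\in M$.

If $n\in M$, all expansions of the two AFs are evaluated by stage semantics, and $k_s(D_n)=k_s(D_n')$. If $n\notin M$, let $H$ be a cycle with length in $M$, formed by $u_2$ and fresh arguments. Then $D_n'\cup H\in\mathcal C_M$, so this AF has an extension. But $D_n\cup H\notin\mathcal C_M$, and it has no stable extension because only $c$ attacks $c$.

Hence the relation determines $M$, and it is undecidable if $M$ is. ∎

Such behavior is confined to a vanishing fraction of AFs. Call $F$ *$m$-rich* if, for all distinct $a,b\in A(F)$, there are $m$ further arguments that attack themselves and each other, and that attack and are attacked by both $a$ and $b$.

**Theorem 8.** *For every language independent semantics $\sigma$ there is an $m\ge1$ such that*
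$$F\equiv^\sigma_EG\iff k_{\varphi_\sigma}(F)=k_{\varphi_\sigma}(G)$$
*for all $m$-rich AFs with $A(F)=A(G)$ and $L(F)=L(G)$. Here $\varphi_\sigma$ is one of the sixteen closed functions. The fraction of AFs on $n$ given arguments that are not $m$-rich tends to zero exponentially in $n$.*

*Proof.* Lemma 3 gives closedness and the direction $\Rightarrow$. Choose a witness for each signature satisfying $\varphi_\sigma$, and let $m\ge1$ bound their numbers of arguments.

Let $F$ be $m$-rich, and let $(a,b)$ be an attack added by $k_{\varphi_\sigma}$. Map the distinguished pair of the corresponding witness to $(a,b)$, and map its other arguments injectively to those supplied by richness. The image is contained in $F$, so $(a,b)$ is redundant for $F$. Hence $F\equiv^\sigma_Ek_{\varphi_\sigma}(F)$, and likewise for $G$. This proves $\Leftarrow$.

In a uniformly random AF, a given set of $m$ further arguments serves a given pair with probability $2^{-m^2-4m}$. Disjoint sets do so independently. The fraction of AFs that are not $m$-rich is therefore at most
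$$n^2\left(1-2^{-m^2-4m}\right)^{\lfloor(n-2)/m\rfloor}.\qquad∎$$

## Conclusions

For regular semantics on finite AFs, one principle about unattacked arguments accounts for the existence of context-free kernels, and exactly fourteen kernels occur. A new regular semantics therefore needs no separate proof that a kernel exists. It suffices to locate its row in Table 1. If the semantics is rational and either admissible or SCC-recursive, that row holds a kernel that is already known.

Two extensions remain open here. For infinite AFs, the proof of Theorem 2 cannot simply change one pair at a time, so some form of continuity seems necessary. For collective attacks, a single attack has unboundedly many endpoints, and it is unclear whether natural principles still leave only finitely many kernels.

## References

Baroni, P.; Boella, G.; Cerutti, F.; Giacomin, M.; van der Torre, L.; and Villata, S. 2014. On the input/output behavior of argumentation frameworks. *Artificial Intelligence* 217.

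Baroni, P., and Giacomin, M. 2007. On principle-based evaluation of extension-based argumentation semantics. *Artificial Intelligence* 171.

Baroni, P.; Giacomin, M.; and Guida, G. 2005. SCC-recursiveness: a general schema for argumentation semantics. *Artificial Intelligence* 168.

Baumann, R. 2011. Splitting an argumentation framework. In *Proc. LPNMR*.

Baumann, R. 2012. Normal and strong expansion equivalence for argumentation frameworks. *Artificial Intelligence* 193.

Baumann, R. 2014. Context-free and context-sensitive kernels: update and deletion equivalence in abstract argumentation. In *Proc. ECAI*.

Baumann, R. 2020. On the existence of characterization logics and fundamental properties of argumentation semantics. arXiv:2003.00767.

Baumann, R.; Brewka, G.; and Ulbricht, M. 2020. Comparing weak admissibility semantics to their Dung-style counterparts: reduct, modularization, and strong equivalence in abstract argumentation. In *Proc. KR*.

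Baumann, R.; Linsbichler, T.; and Woltran, S. 2016. Verifiability of argumentation semantics. arXiv:1603.09502.

Baumann, R., and Strass, H. 2016. An abstract logical approach to characterizing strong equivalence in logic-based knowledge representation formalisms. In *Proc. KR*.

Buraglio, G.; Dvořák, W.; and Woltran, S. 2026. On strong equivalence notions in logic programming and abstract argumentation. arXiv:2605.14721.

Cramer, M., and van der Torre, L. 2019. SCF2: an argumentation semantics for rational human judgments on argument acceptability. Technical report, arXiv:1908.08406.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77.

Gaggl, S. A., and Woltran, S. 2011. Strong equivalence for argumentation semantics based on conflict-free sets. In *Proc. ECSQARU*.

Lifschitz, V.; Pearce, D.; and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2.

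Oikarinen, E., and Woltran, S. 2011. Characterizing strong equivalence for argumentation frameworks. *Artificial Intelligence* 175.

Thimm, M. 2023. On undisputed sets in abstract argumentation. In *Proc. AAAI*.
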